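# Amplitude-Feedback-Based Tracking Control for TORA Benchmark with Unknown and Resonant Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, set-point tracking for the rotational position of the normalized TORA is studied without a disturbance model. The disturbance may contain the natural frequency of the cart, which the theorem of Quan and Cai excludes. For every bounded disturbance, the state can be kept bounded if and only if the resonant amplitude of the disturbance is below $4\varepsilon/\pi$, where $\varepsilon$ is the coupling parameter. The infimum of the ultimate tracking error is found in closed form. For any set point and any $\eta>0$, one time-varying controller, using two noise-free position measurements, comes within a factor $1+\eta$ of this infimum from every initial state. It does so for all disturbances below the threshold that consist of a resonant sinusoid, a nonresonant part, and a part decaying at a prescribed, arbitrarily slow rate. This class contains all finite sums of bounded periodic signals, and tracking on it is asymptotically exact when the resonant sinusoid is absent. It is also proved that no causal controller can dispense with the prescribed rate.

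## I. Introduction

The translational oscillator with a rotational actuator (TORA, or RTAC) is a standard test problem for nonlinear control [1], [2]. Tracking and disturbance attenuation were treated by backstepping in [3], [4]. Output regulation theory was applied to the displacement of the cart in [5]–[7] and to the rotational position in [8], [9]. In [8] the disturbance frequencies may be unknown, but their number is known.

Quan and Cai [10] avoided the regulator equations by an additive state decomposition. Their main result [10, Theorem 5] drives the rotational position to a constant $r\in(-\pi/2,\pi/2)$ with bounded states. It needs the full state, the parameter $\varepsilon$, and a known linear exosystem without the frequencies $\pm1$. A repetitive controller based on the same decomposition appeared in [11]. For more general plants, He and Huang [12] recently rejected unknown sinusoids without regulator equations, using the state and a bound on the number of sinusoids. To the author's knowledge, these works leave open which disturbances allow the rotational position to be regulated at all, and how small the error can be made at resonance.

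In this paper, both questions are answered by a scheme called *amplitude-feedback-based tracking control*. A number $\mathcal A(F)$, the resonant amplitude, is attached to each bounded disturbance $F$. The following results hold for every set point and every initial state.

1. Some input keeps the state bounded if and only if $\mathcal A(F)<4\varepsilon/\pi$. The infimum of the ultimate error is then an explicit number $\delta_r(\mathcal A(F)/\varepsilon)$. The disturbances that allow exact tracking are also characterized (Corollary 1).
2. One controller, independent of $F$ and $\varepsilon$, is within a factor $1+\eta$ of this infimum for all disturbances below the threshold in a class $\mathcal D_\kappa$ (Theorem 4, the main result). This class contains the signals of all exosystems of the form used in [10], of any order and with or without the frequencies $\pm1$. Without these frequencies the conclusion of [10, Theorem 5] is recovered.
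3. The class $\mathcal D_\kappa$ involves a known decay rate $\kappa$ for the vanishing part of the disturbance. No causal controller works for all such rates at once (Theorem 6).

The controller of Theorem 4 has a gain that grows with time, although its output stays bounded. Under the assumptions of [10], bounded gains suffice (Remark 3).

Several ingredients are known. The rotor angle serves as a virtual control, as in [2]. The factor $4/\pi$ is classical for resonant oscillators with a bounded nonlinearity [13], [14]. Updating a harmonic from a measured Fourier coefficient is the idea of higher-harmonic control [15]. The update used here combines back-calculation anti-windup [16] with decreasing gains [17], and its analysis follows the pattern of stochastic approximation [18]. Scaling by a growing gain is used, for example, in [19]. The contributions are the exact limits and a global design that approaches them up to the threshold.

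Section II states the problem and its fundamental limits. Section III develops the controller and gives the main theorem. Section IV evaluates the bounds for an example, and Section V draws conclusions. The longer proofs are in the Appendix.

## II. Nonlinear Benchmark Problem and Fundamental Limits

### A. Nonlinear Benchmark Problem

The normalized model of [1], in the form used in [10], is
$$
\dot x_1=x_2,\qquad \dot x_2=-x_1+\varepsilon\sin x_3+F,\qquad \dot x_3=x_4,\qquad \dot x_4=u-\gamma(x_3)F, \tag{1}
$$
where $x(0)=x_0$, $0<\varepsilon<1$ and $\gamma(\theta)=\varepsilon\cos\theta/(1-\varepsilon^2\cos^2\theta)$. The disturbance $F$ is always measurable and bounded, and solutions are understood in the sense of Carathéodory. The output is $y=x_3$. Given a constant $r$, the aim is to keep $x$ bounded and to minimize the ultimate error
$$
\mathcal E=\limsup_{t\to\infty}|y(t)-r| .
$$
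System (1) is invariant under $x_3\mapsto x_3+2\pi$ and under $(x_3,x_4,u)\mapsto(\pi-x_3,-x_4,-u)$. Every real set point therefore reduces to one with $|r|\le\pi/2$, which is assumed from now on.

Let $j$ be the imaginary unit, $t_k=2\pi k$ and $I_k=[t_k,t_{k+1})$. Write
$$
[f]_k=\frac1\pi\int_{I_k}f(t)e^{jt}\,dt .
$$
The *resonant amplitude* of a bounded function $f$ is
$$
\mathcal A(f)=\limsup_{T\to\infty}\ \limsup_{t\to\infty}\ \frac2T\left|\int_t^{t+T}f(\tau)e^{j\tau}d\tau\right| . \tag{2}
$$
A bounded $f$ is called *nonresonant* if $\int_0^tf(\tau)e^{j\tau}d\tau$ is bounded. The functional $\mathcal A$ is a seminorm. It vanishes on nonresonant functions and on functions that tend to zero, and $\mathcal A(\operatorname{Re}(ce^{-jt}))=|c|$.

A nonincreasing sequence $\kappa=(\kappa_k)_{k\ge0}$ in $(0,1]$ is called *admissible* if $\kappa_k\to0$ and $\kappa_{k+1}^{-1}-\kappa_k^{-1}\to0$. Examples are $\kappa_k=(k+1)^{-s}$ with $0<s<1$. Every admissible sequence satisfies
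$$
k\kappa_k\to\infty,\qquad \sum_k\kappa_k=\infty,\qquad \vartheta_k:=\kappa_{k+1}/\kappa_k=1-o(\kappa_k). \tag{3}
$$
The main theorem uses the following assumptions.

*Assumption 1.* The positions $x_1$ and $x_3$ are measured exactly.

*Assumption 2.* For a given admissible $\kappa$, the disturbance belongs to the class $\mathcal D_\kappa$ of bounded functions
$$
F(t)=\operatorname{Re}(ce^{-jt})+F_0(t)+F_1(t), \tag{4}
$$
where $c\in\mathbb C$, $F_0$ is nonresonant and $\sup_{I_k}|F_1|=O(\kappa_k)$. None of $c$, $F_0$, $F_1$ is known, and no bound on $F_0$ or $F_1$ is known.

Under (4), $\mathcal A(F)=|c|$.

*Lemma 1.* If $f$ is a finite sum of bounded periodic functions, then there is $c\in\mathbb C$ such that $\int_0^tf(\tau)e^{j\tau}d\tau-ct/2$ is almost periodic. In particular, $f-\operatorname{Re}(ce^{-jt})$ is nonresonant.

*Proof.* By linearity, let $f$ have period $T$. The integral $J(t)=\int_0^tfe^{j\tau}d\tau$ satisfies $J(t+T)=J(T)+e^{jT}J(t)$. If $e^{jT}=1$, then $J(t)-tJ(T)/T$ is periodic. Otherwise $e^{-jt}\big(J(t)-J(T)/(1-e^{jT})\big)$ is periodic, and $c=0$. $\square$

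*Remark 1.* The disturbances of [10] are $F=C_d^Tw$, where $\dot w=Sw$ and $S=-S^T$. They are finite sums of sinusoids and constants. By Lemma 1 they lie in every $\mathcal D_\kappa$, with $c=0$ when $\pm j$ are not eigenvalues of $S$. Every $\mathcal D_\kappa$ also contains signals with no finite-dimensional linear model, such as sums of square waves with incommensurate periods.

### B. Fundamental Limits

Let $\Omega(\delta)$ be the maximum minus the minimum of the sine on $[r-\delta,r+\delta]$. The map $\theta\mapsto\arcsin(\sin\theta)$ is 1-Lipschitz and fixes $r$, so both extrema are attained in $[-\pi/2,\pi/2]$. Hence
$$
\Omega(\delta)=\sin(r+h_+(\delta))-\sin(r+h_-(\delta)),\qquad h_\pm(\delta)=\pm\min\{\delta,\tfrac\pi2\mp r\}. \tag{5}
$$
On $[0,\pi/2+|r|]$ the function $\Omega$ is continuous and strictly increasing from $0$ to $2$. For $0\le\alpha\le4/\pi$, let $\delta_r(\alpha)$ be the solution of $\frac2\pi\Omega(\delta)=\alpha$ in this interval. Explicitly,
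$$
\delta_r(\alpha)=\begin{cases}\arcsin\dfrac{\pi\alpha}{4\cos r}, & \pi\alpha/4<\cos^2r,\\[2mm] |r|+\arcsin\left(\dfrac{\pi\alpha}2-1\right), & \pi\alpha/4\ge\cos^2r.\end{cases} \tag{6}
$$
Put $\sigma=1$ if $|r|<\pi/2$ and $\sigma=1/2$ if $|r|=\pi/2$. By (6), $\delta_r(\alpha)/\alpha^\sigma$ extends to a positive continuous function on $[0,4/\pi]$.

The cart is described by the complex amplitude $a(t)=\pi^{-1}e^{jt}(x_2-jx_1)$. It satisfies
$$
\pi^2|a|^2=x_1^2+x_2^2,\qquad \dot a=\pi^{-1}e^{jt}(\varepsilon\sin y+F). \tag{7}
$$
The next theorem applies to every input, including one chosen with knowledge of the future of $F$.

*Theorem 1.* Let $F$ be bounded, and let $u$ be a locally integrable input for which the solution of (1) is bounded. Then:

i) $\mathcal A(F)<4\varepsilon/\pi$;

ii) $\mathcal E\ge\delta_r(\mathcal A(F)/\varepsilon)$, and the inequality is strict if $\mathcal A(F)>0$;

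iii) if $\mathcal E=0$, then $\mathcal A(F)=0$ and $F\in\mathcal D_\kappa$ for some admissible $\kappa$.

*Proof.* See Appendix A. $\square$

## III. Amplitude-Feedback-Based Tracking Control

The design has three parts. First, an inner loop makes the rotor follow a reference $y_d$ under any bounded disturbance. Second, a family of references is built that gives $\sin y_d$ a prescribed first harmonic with almost the least possible excursion from $r$. Third, this harmonic is updated once per period from the measured position $x_1$.

### A. Nonlinearity Compensation

The term $\gamma(x_3)F$ is suppressed without being estimated.

*Theorem 2.* Let $F$ be bounded, and let $y_d$ have a locally Lipschitz derivative. Put $e=y-y_d$ and $\ell=1+t$, and apply
$$
u=\ddot y_d-3\ell^2e+8\zeta,\qquad \dot\zeta=\ell(\ell^2e-3\zeta),\qquad \zeta(0)=0. \tag{8}
$$
Then $e=O(t^{-2})$ and $\dot e=O(t^{-1})$, and $\zeta$ and $u-\ddot y_d$ are bounded.

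*Proof.* Let $E=(\ell^2e,\ell\dot e,\zeta)^T$, and note that $d=-\gamma(x_3)F$ is bounded. From (1) and (8),
$$
\dot E=\ell\big(HE+(0,d,0)^T\big)+\ell^{-1}\operatorname{diag}(2,1,0)E,\qquad H=\begin{bmatrix}0&1&0\\-3&0&8\\1&0&-3\end{bmatrix}.
$$
Since $\det(sI-H)=(s+1)^3$, there is $P>0$ with $H^TP+PH=-I$. For $V=E^TPE$ and some constant $C$,
$$
\dot V\le-\ell|E|^2+C\ell|E|+C\ell^{-1}|E|^2 .
$$
Once $\ell^2\ge2C$, the right side is negative for $|E|>2C$. Thus $E$ is bounded, which gives all the claims. $\square$

*Remark 2.* A time-invariant, locally Lipschitz controller with bounded states cannot cover $\mathcal D_\kappa$ when $\cos r\ne0$. Indeed, if $y\to r$, integration by parts gives $\int\psi(\tau-t)(u-\gamma(r)F)\,d\tau\to0$ for every smooth compactly supported $\psi$. Let $F$ be a square wave, and place the support of $\psi$ just before and just after its jumps. It follows that $u$ is not uniformly continuous.

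*Remark 3.* The proofs below use (8) only through the bounds in Theorem 2. Suppose, as in [10], that $x$ is measured and that $\varepsilon$ and an observable pair $(C_d^T,S)$ are known. Choose $G$ with $S-GC_d^T$ Hurwitz, and replace (8) by
$$
\hat w=\zeta+Gx_2,\qquad \dot\zeta=(S-GC_d^T)\hat w+G(x_1-\varepsilon\sin x_3),\qquad u=\ddot y_d-2\dot e-e+\gamma(x_3)C_d^T\hat w .
$$
Then $\frac d{dt}(\hat w-w)=(S-GC_d^T)(\hat w-w)$, so $e$ and $\dot e$ decay exponentially. In that setting Theorem 4 holds with bounded gains, still for every $r$ and with $\pm j$ allowed as eigenvalues of $S$.

### B. Amplitude Model of Original System

Let $a_k=a(t_k)$. By (7) and Theorem 2,
$$
a_{k+1}=a_k+\varepsilon[\sin y_d]_k+[F]_k+O(k^{-2}). \tag{9}
$$
At time $t_k$ the controller can compute
$$
m_k=-\frac j\pi[x_1]_{k-1}\quad(k\ge1),\qquad m_0=0. \tag{10}
$$
Since $x_1=-\pi\operatorname{Im}(e^{-jt}a)$,
$$
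m_k=\frac1{2\pi}\int_{I_{k-1}}\big(a-e^{2jt}\bar a\big)\,dt=a_k+O(1). \tag{11}
$$
The last equality holds because $\int_{I_{k-1}}e^{2jt}dt=0$ and $\dot a$ is bounded. It does not require $a$ to be bounded.

### C. Reference Design for Rotor

Fix $\nu\in(0,1)$. For $v=|v|e^{j\varphi}$ with $0<|v|<4/\pi$, define
$$
\lambda=\frac{\nu}{3\pi}\Big(1-\frac{\pi|v|}4\Big),\qquad N(t)=\frac{\sin^2t}{\sin^2t+\lambda^2},\qquad B_v(t)=N(t)\,N(t-2\varphi)\,N(t-\varphi-\tfrac\pi2).
$$
For $0\le\delta\le\pi/2+|r|$, put
$$
\Theta_{v,\delta}(t)=\begin{cases}r+h_+(\delta)B_v(t), & \cos(t-\varphi)\ge0,\\ r+h_-(\delta)B_v(t), & \cos(t-\varphi)<0.\end{cases} \tag{12}
$$
This is a smoothed square wave. The third factor of $B_v$ smooths the switchings. The first factor brings the rotor to rest at the sampling times, and the second restores the symmetry about $t=\varphi$. The height $\delta=\delta(v)$ is chosen to solve the scalar equation
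$$
M_v(\delta):=\frac1\pi\int_0^{2\pi}\sin\Theta_{v,\delta}(t)\,\cos(t-\varphi)\,dt=|v|. \tag{13}
$$
Set $\Theta_v=\Theta_{v,\delta(v)}$ and $\Theta_0\equiv r$.

*Proposition 1.* Equation (13) has a unique solution. Given $r$ and $\eta>0$, the number $\nu$ can be chosen so that the following hold for all $|v|<4/\pi$:

i) $\Theta_v$ is $2\pi$-periodic, $\dot\Theta_v$ is Lipschitz, $\Theta_v(0)=r$ and $\dot\Theta_v(0)=0$;

ii) $[\sin\Theta_v]_k=v$ for every $k$;

iii) $|\Theta_v(t)-r|\le(1+\eta)\delta_r(|v|)$ for all $t$;

iv) $v\mapsto\Theta_v$ is continuous in the $C^1$ norm, and $\ddot\Theta_v$ is bounded uniformly on compact subsets of $\{|v|<4/\pi\}$.

*Proof.* See Appendix B. $\square$

### D. Stabilizing Controller Design for Amplitude System

With $y_d=\Theta_{v_k}$ on $I_k$, system (9) is a discrete integrator whose input $v_k$ is confined to a disc. Let $\Pi_R$ be the nearest-point projection of $\mathbb C$ onto $\{|v|\le R\}$. For a nondecreasing sequence $R_k\in(0,4/\pi)$, consider
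$$
v_k=\Pi_{R_k}(z_k-\kappa_km_k),\qquad z_{k+1}=z_k+\kappa_k(v_k-z_k),\qquad z_0=0. \tag{14}
$$
Since $0<\kappa_k\le1$, induction gives $|z_k|\le R_k$. When the projection is inactive, (14) is a proportional-integral law with gains $\kappa_k$ and $\kappa_k^2$.

*Theorem 3.* Let $\kappa$ be admissible, $R_k\to4/\pi$ and $|v^*|<4/\pi$. Suppose that complex sequences satisfy (14) and
$$
b_{k+1}=b_k+\varepsilon(v_k-v^*)+O(\kappa_k),\qquad m_k=b_k+O(1). \tag{15}
$$
Then $b_k$ and $m_k$ are bounded, $z_k-v^*$ and $v_k-v^*$ are $O(\kappa_k)$, and the projection is inactive for all large $k$.

*Proof.* See Appendix C. $\square$

### E. Controller Synthesis for Original System

The complete controller consists of (8), (10), (14) and
$$
y_d(t)=\Theta_{v_k}(t),\qquad t\in I_k . \tag{16}
$$
By Proposition 1 i), $\dot y_d$ is locally Lipschitz, also across the sampling times. On each $I_k$ the closed loop is globally Lipschitz in $(x,\zeta)$. It therefore has a unique solution on $[0,\infty)$, and Theorem 2 applies to it.

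*Theorem 4.* Fix $r$, $\eta>0$ and an admissible $\kappa$. Take $R_k=\frac4\pi\cdot\frac{k+1}{k+2}$, and take $\nu$ as in Proposition 1. Under Assumptions 1–2, the controller (8), (10), (14), (16) has the following properties for every $\varepsilon\in(0,1)$, every $x_0\in\mathbb R^4$ and every $F\in\mathcal D_\kappa$ with $\mathcal A(F)<4\varepsilon/\pi$.

i) The signals $x$, $u$, $\zeta$, $m_k$, $z_k$ and $v_k$ are bounded.

ii) The ultimate error satisfies
$$
\delta_r\big(\mathcal A(F)/\varepsilon\big)\le\mathcal E\le(1+\eta)\,\delta_r\big(\mathcal A(F)/\varepsilon\big). \tag{17}
$$

iii) If $\mathcal A(F)=0$, then $y\to r$, $x_4\to0$ and $\sup_{I_k}|y-r|=O(\kappa_k^\sigma)$.

iv) If $F$ is a finite sum of bounded periodic functions, then $x-x^*\to0$ for a steady state $x^*$ that does not depend on $x_0$. Here $x_3^*=\Theta_{-c/\varepsilon}$, $x_4^*=\dot x_3^*$, $x_2^*=\dot x_1^*$, and $x_1^*$ is the unique bounded solution of
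$$
\ddot x_1^*+x_1^*=\varepsilon\sin x_3^*+F,\qquad \mathcal A(x_1^*)=0. \tag{18}
$$
Thus the free oscillation of the cart dies out.

*Proof.* With the decomposition (4), put
$$
v^*=-c/\varepsilon,\qquad b_k=a_k-\frac1\pi\int_0^{t_k}F_0(\tau)e^{j\tau}d\tau .
$$
Then $|v^*|=\mathcal A(F)/\varepsilon<4/\pi$, and $a_k-b_k$ is bounded. Moreover $[\sin y_d]_k=v_k$, $[\operatorname{Re}(ce^{-jt})]_k=c$, $[F_1]_k=O(\kappa_k)$ and $k^{-2}=o(\kappa_k)$. Hence (9) and (11) give (15).

By Theorem 3, $a_k$ and $m_k$ are bounded and $v_k=v^*+O(\kappa_k)$. Since $\dot a$ is bounded, $x_1$ and $x_2$ are bounded. The $v_k$ lie in a compact subset of the open disc of radius $4/\pi$, so $y_d$, $\dot y_d$ and $\ddot y_d$ are bounded by Proposition 1 iv). Theorem 2 now gives i).

The same two results give $y-\Theta_{v^*}\to0$ and $x_4-\dot\Theta_{v^*}\to0$. The upper bound in (17) follows from Proposition 1 iii), and the lower bound from Theorem 1. If $v^*=0$, then on $I_k$
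$$
|y-r|\le|e|+(1+\eta)\delta_r(|v_k|)=O(\kappa_k^\sigma),
$$
which proves iii). The convergence of $x_1$ and $x_2$ in iv) is proved in Appendix D. $\square$

*Remark 4.* By Theorem 1, the threshold cannot be raised, and $\eta=0$ is impossible when $\mathcal A(F)>0$. The rate in iii) is also the best possible on $\mathcal D_\kappa$. To see this, take $F=\kappa_k\cos t$ on $I_k$. If an input gave $\sup_{I_k}|y-r|=o(\kappa_k^\sigma)$, then (7) would give $a_{k+1}-a_k=\kappa_k+o(\kappa_k)$, and $x$ would be unbounded by (3).

### F. Arbitrary Bounded Disturbances

If an upper bound on $\mathcal A(F)/\varepsilon$ is available, Assumption 2 can be dropped by freezing the parameters in (14).

*Theorem 5.* Use the controller of Theorem 4 with constant parameters $\kappa_k\equiv\kappa_0\in(0,1]$ and $R_k\equiv R\in(0,4/\pi)$. For every $x_0$ and every bounded $F$ with $\mathcal A(F)<\varepsilon R$, the signals in Theorem 4 i) are bounded and $\mathcal E\le(1+\eta)\delta_r(R)$.

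*Proof.* See Appendix E. $\square$

*Corollary 1.* Let $F$ be bounded, and let $r$ and $x_0$ be arbitrary.

i) Some input keeps $x$ bounded if and only if $\mathcal A(F)<4\varepsilon/\pi$.

ii) In that case, the infimum of $\mathcal E$ over such inputs is $\delta_r(\mathcal A(F)/\varepsilon)$.

iii) Some input keeps $x$ bounded and gives $y\to r$ if and only if $\mathcal A(F)=0$ and $F\in\mathcal D_\kappa$ for some admissible $\kappa$.

*Proof.* Theorem 1 gives the necessity statements and the lower bound. For the rest of i) and ii), apply Theorem 5 and let $R\downarrow\mathcal A(F)/\varepsilon$ and $\eta\downarrow0$. Sufficiency in iii) follows from Theorem 4. $\square$

Thus, whenever exact tracking with bounded state is possible, the controller of Theorem 4 achieves it for a suitable $\kappa$. The last theorem shows that this dependence on $\kappa$ cannot be removed. A *causal controller* means any rule that assigns a locally integrable input to each bounded piecewise continuous $F$, such that $u$ on $[0,t)$ depends only on $F$ on $[0,t)$.

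*Theorem 6.* Fix $\varepsilon$, $r$ and $x_0$. Suppose that a causal controller gives $y\to r$ whenever $F$ coincides for large $t$ with a sinusoid of frequency greater than $1$. Then, for every $\alpha_0>0$, there is a disturbance with $|F|\le\alpha_0$ and $F(t)\to0$ for which $x$ is unbounded.

*Proof.* See Appendix F. $\square$

The eventually sinusoidal signals in Theorem 6 lie in every $\mathcal D_\kappa$. The vanishing signal lies in some $\mathcal D_\kappa$, by Part 2 of Appendix A. Hence no causal controller has the properties of Theorem 4 on the union of these classes.

## IV. Numerical Example

Take $\varepsilon=0.2$, as in [10], and let $F=A\cos(t+\varphi)+F_0$ with $A\ge0$ and $F_0$ nonresonant. For instance, $F_0$ may be the signal $0.02\sin2t+0.02\sin1.5t$ of the second example in [10]. The state can be kept bounded exactly when $A<0.8/\pi\approx0.2546$. The table lists the optimal errors $\delta_r(A/\varepsilon)$ in radians. They are evaluated from (6) and are not simulation results.

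| $A$ | 0 | 0.02 | 0.10 | 0.20 | 0.25 |
|---|---|---|---|---|---|
| $r=0.5$ | 0 | 0.090 | 0.464 | 1.107 | 1.800 |
| $r=\pi/2$ | 0 | 0.568 | 1.355 | 2.178 | 2.871 |

The theorem of [10] covers the entry $r=0.5$, $A=0$, provided that $F_0$ is a finite sum of sinusoids of known frequencies. With $\eta=0.01$, a single controller from Theorem 4 is within one percent of the optimum along a whole row, without knowing $A$, $\varphi$ or $F_0$.

## V. Conclusions

For bounded disturbances, the solvability and the optimal ultimate error of the set-point problem for the rotational position of the TORA have been determined. A controller without a disturbance model approaches this optimum on $\mathcal D_\kappa$, globally and up to the exact resonance threshold.

The results concern the normalized model (1). The natural frequency of the cart is therefore taken as known, and the conversion of $u$ into a physical torque still uses the state and $\varepsilon$. Measurement noise, which the growing gain in (8) would amplify, has not been treated, and no exponential rate is claimed.

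## VI. Appendix

### A. Proof of Theorem 1

*Part 1. Statements i) and ii).* Put $g=\sin y$. Since $a$ is bounded, (7) shows that $\varepsilon g+F$ is nonresonant. Hence $\mathcal A(F)=\varepsilon\mathcal A(g)$. Since $x_4$ is bounded, $g$ has a Lipschitz constant $L>0$. Define
$$
J(b)=\int_0^{\pi/2}\min\{b,2Ls\}\sin s\,ds .
$$
Then $J$ is continuous, $J(0)=0$, and $J(b)<b$ for $b>0$.

Fix $b>\Omega(\mathcal E)$. Any two sufficiently late values of $g$ differ by at most $b$. So, for any $\varphi$ and any sufficiently late zero $\tau_0$ of $\cos(\tau-\varphi)$,
$$
\left|\int_{\tau_0-\pi/2}^{\tau_0+\pi/2}g(\tau)\cos(\tau-\varphi)\,d\tau\right|=\left|\int_0^{\pi/2}\big(g(\tau_0+s)-g(\tau_0-s)\big)\sin s\,ds\right|\le J(b).
$$
The modulus of $\int_t^{t+T}ge^{j\tau}d\tau$ equals $\int_t^{t+T}g\cos(\tau-\varphi)\,d\tau$ for a suitable $\varphi$. The interval $[t,t+T]$ consists of at most $T/\pi$ half periods of the above kind and a remainder of length at most $2\pi$. For large $t$, the modulus is therefore at most $TJ(b)/\pi+2\pi$. Letting $b\downarrow\Omega(\mathcal E)$ gives
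$$
\mathcal A(F)/\varepsilon\le\tfrac2\pi J(\Omega(\mathcal E)).
$$
If $\mathcal A(F)=0$, then i) and ii) are trivial. Otherwise $\Omega(\mathcal E)>0$, and
$$
\mathcal A(F)/\varepsilon<\tfrac2\pi\Omega(\mathcal E)\le\tfrac4\pi .
$$
This proves i). Since $\Omega$ is nondecreasing, it also proves ii).

*Part 2. Statement iii).* Let $\mathcal E=0$. Put $F_1=-\varepsilon(\sin y-\sin r)$ and $F_0=F-F_1$. Then $F_1\to0$, and $F_0$ is nonresonant because $\varepsilon g+F$ and the constants are. In particular $\mathcal A(F)=0$.

It remains to find $\kappa$, and the construction works for any bounded $F_1$ that tends to zero. The numbers $f_k=(k+1)^{-1}+\sup_{t\ge t_k}|F_1(t)|$ decrease to zero. Define
$$
K_0=1,\qquad K_{k+1}=\min\{K_k+(k+1)^{-1},\ f_0/f_{k+1}\}.
$$
Then $K_k\le f_0/f_k$, so $K_k$ is nondecreasing, and its increments tend to zero. If $K_k$ were bounded, the first entry of the minimum would be selected for all large $k$. This contradicts the divergence of the harmonic series. Thus $\kappa_k=1/K_k$ is admissible, and $\sup_{I_k}|F_1|\le f_0\kappa_k$. $\square$

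### B. Proof of Proposition 1

*Part 1. Solvability of (13).* The function $N$ takes values in $[0,1]$ and has period $\pi$, and
$$
\int_0^\pi(1-N)\,dt=\frac{\pi\lambda}{\sqrt{1+\lambda^2}}\le\pi\lambda .
$$
Now $1-B_v^2\le2(1-B_v)$, and $1-B_v$ is at most the sum of three translates of $1-N$. Hence, on a half period on which $\cos(t-\varphi)$ has constant sign,
$$
\int B_v^2\,|\cos(t-\varphi)|\,dt\ge2-6\pi\lambda . \tag{19}
$$
Let $h=h_\pm(\delta)$ and $0\le B\le1$. Concavity of the cosine on $[-\pi/2,\pi/2]$ and of the sine on $[0,\pi/2]$ gives $\cos(r+Bh/2)\ge B\cos(r+h/2)$ and $\sin(B|h|/2)\ge B\sin(|h|/2)$. Therefore
$$
|\sin(r+Bh)-\sin r|=2\cos\big(r+\tfrac{Bh}2\big)\sin\tfrac{B|h|}2\ge B^2\,|\sin(r+h)-\sin r| . \tag{20}
$$
In (13), $\sin\Theta_{v,\delta}$ may be replaced by $\sin\Theta_{v,\delta}-\sin r$, and the integrand is then nonnegative. From (5), (19) and (20),
$$
M_v(\delta)\ge\chi\cdot\tfrac2\pi\Omega(\delta),\qquad \chi:=1-3\pi\lambda=1-\nu\big(1-\tfrac{\pi|v|}4\big)>\tfrac{\pi|v|}4 . \tag{21}
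$$
The function $M_v$ is continuous and $M_v(0)=0$. It is strictly increasing, because $B_v>0$ almost everywhere, $\Theta_{v,\delta}\in[-\pi/2,\pi/2]$, and at least one of $|h_\pm|$ increases strictly with $\delta$. By (21), $M_v(\pi/2+|r|)\ge4\chi/\pi>|v|$. So (13) has a unique solution, and
$$
|\Theta_v-r|\le\delta(v)\le\delta_r(|v|/\chi). \tag{22}
$$

*Part 2. Statements ii) and iii).* Since $N$ is even and $\pi$-periodic, $\Theta_v(\varphi+s)$ is even in $s$. Hence $[\sin\Theta_v]_k=e^{j\varphi}M_v(\delta(v))=v$.

Write $\delta_r(\alpha)=\alpha^\sigma Q(\alpha)$, where $Q$ is positive and continuous on $[0,4/\pi]$. We have $\chi\ge1-\nu$ and $0\le|v|/\chi-|v|\le4\nu/\pi$. Thus
$$
\frac{\delta_r(|v|/\chi)}{\delta_r(|v|)}\le\frac1{1-\nu}\ \sup_{|\alpha'-\alpha|\le4\nu/\pi}\frac{Q(\alpha')}{Q(\alpha)} .
$$
The right side does not depend on $v$ and tends to $1$ as $\nu\to0$. Choose $\nu$ so that it is at most $1+\eta$. Then (22) gives iii).

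*Part 3. Statements i) and iv).* We can write $\Theta_{v,\delta}=r+h_+(\delta)B^++h_-(\delta)B^-$, where
$$
B^\pm(t)=N(t)\,N(t-2\varphi)\,\frac{\max\{\pm\cos(t-\varphi),0\}^2}{\cos^2(t-\varphi)+\lambda^2}.
$$
These functions are $C^1$ jointly in $(t,\varphi,\lambda)$ and have a double zero at $t=0$. Their $t$-derivatives are bounded and Lipschitz, uniformly for $\lambda$ bounded away from zero. This gives i) and the bound on $\ddot\Theta_v$.

For $v\ne0$, the root $\delta(v)$ is continuous in $v$, since $M_v(\delta)$ is jointly continuous and strictly increasing in $\delta$. As $v\to0$, (22) gives $\delta(v)\to0$, while $B^\pm$ stay bounded in $C^1$. This proves the continuity in iv). $\square$

### C. Proof of Theorem 3

Identify $\mathbb C$ with $\mathbb R^2$, with inner product $\langle\cdot,\cdot\rangle$. Choose $\rho>0$ such that $R_k\ge|v^*|+\rho$ for all large $k$, and consider only such $k$. The letters $C$, $c_1$, $c_2$ denote positive constants independent of $k$.

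*Part 1. A strict Lyapunov inequality.* Define
$$
\beta=\kappa_kb_k,\qquad p=z_k-v^*,\qquad \hat v=\Pi_{R_k}(z_k-\beta),\qquad \xi=z_k-\hat v,\qquad n=\xi-\beta .
$$
Then $\hat v-v^*=p-\xi$, $|p|<3$ and $|\xi|<3$. The projection is nonexpansive and fixes $z_k$, so $|\xi|\le|\beta|$ and $v_k=\hat v+O(\kappa_k)$.

The vector $n=(z_k-\beta)-\hat v$ satisfies $\langle n,\hat v-v\rangle\ge0$ whenever $|v|\le R_k$. Taking $v=v^*+\rho n/|n|$ when $n\ne0$ gives
$$
\langle n,p-\xi\rangle\ge\rho|n| . \tag{23}
$$
Put $X_k=(\beta,p)$, $f_k=(\varepsilon(p-\xi),-\xi)$ and $\Lambda_k(\beta',p')=(\vartheta_k\beta',p')$. Equations (14) and (15) become
$$
X_{k+1}=\Lambda_k(X_k+\kappa_kf_k)+O(\kappa_k^2). \tag{24}
$$
Let $\mu=\rho/6<1/3$, and introduce the norm
$$
\|(\beta,p)\|^2=\varepsilon^{-1}|\beta|^2+|p|^2-2\mu\langle\beta,p\rangle ,
$$
with inner product $\langle\cdot,\cdot\rangle_\mu$. Using $\beta=\xi-n$ and (23),
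$$
\begin{aligned}
\langle X_k,f_k\rangle_\mu&=\langle\beta,p-\xi\rangle-\langle p,\xi\rangle+\mu\langle\beta,\xi\rangle-\mu\varepsilon\langle p-\xi,p\rangle\\
&\le-|\xi|^2-\rho|n|+\mu\big(|\xi|^2+3|n|\big)+\tfrac{\mu\varepsilon}2\big(|\xi|^2-|p|^2\big)\\
&\le-\tfrac12|\xi|^2-\tfrac\rho2|n|-\tfrac{\mu\varepsilon}2|p|^2 .
\end{aligned}
$$
Put $W_k=\|X_k\|$ and $\bar W_k=\min\{W_k,1\}$. The number $s=\max\{|\xi|,|n|,|p|\}$ satisfies $W_k\le Cs$ and $|\xi|^2+|n|+|p|^2\ge s\min\{s,1\}$. Together with the bounds on $\xi$ and $p$, this yields
$$
\langle X_k,f_k\rangle_\mu\le-c_1W_k\bar W_k,\qquad |\xi|+|p|+\|f_k\|\le C\bar W_k . \tag{25}
$$

*Part 2. One step of the recursion.* For any $(\beta',p')$,
$$
\|\Lambda_k(\beta',p')\|^2-\|(\beta',p')\|^2\le(1-\vartheta_k)\big(-|\beta'|^2+2\mu|\beta'||p'|\big)\le(1-\vartheta_k)|p'|^2 .
$$
Apply this to $X_k+\kappa_kf_k$, whose second component has modulus at most $C\bar W_k$. By (3) and (25), for large $k$,
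$$
\|\Lambda_k(X_k+\kappa_kf_k)\|^2\le W_k^2-2c_1\kappa_kW_k\bar W_k+o(\kappa_k)\bar W_k^2\le\big(W_k-\tfrac{c_1}2\kappa_k\bar W_k\big)^2 .
$$
With $c_2=c_1/2$, equation (24) gives
$$
W_{k+1}\le W_k-c_2\kappa_k\min\{W_k,1\}+C\kappa_k^2 . \tag{26}
$$

*Part 3. Convergence.* Take $k$ so large that $C\kappa_k\le c_2/2$ and $c_2\kappa_k\le1$. While $W_k\ge1$, it decreases by at least $c_2\kappa_k/2$ per step. Since $\sum\kappa_k=\infty$, it eventually enters $[0,1]$, and by (26) it stays there. For large $k$, the ratio $U_k=W_k/\kappa_k$ then satisfies
$$
U_{k+1}\le\vartheta_k^{-1}\big((1-c_2\kappa_k)U_k+C\kappa_k\big)\le\big(1-\tfrac{c_2}2\kappa_k\big)U_k+2C\kappa_k\le\max\{U_k,4C/c_2\}.
$$
Thus $W_k=O(\kappa_k)$. This means that $b_k$, and hence $m_k$, is bounded and that $z_k-v^*=O(\kappa_k)$. Consequently $z_k-\kappa_km_k=v^*+O(\kappa_k)$. For large $k$ this point lies inside the disc of radius $R_k$, and so it equals $v_k$. $\square$

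### D. Proof of Theorem 4 iv)

*Part 1. The steady state.* The right side of the differential equation in (18) is a finite sum of bounded periodic functions. Its constant in Lemma 1 is $\varepsilon v^*+c=0$. By Lemma 1 and (7), every solution $q$ of this equation is almost periodic.

An almost periodic function has a mean value over $[t,t+T]$ that converges as $T\to\infty$, uniformly in $t$, to a limit independent of $t$ [20]. So $d=\lim_{T\to\infty}\frac2T\int_t^{t+T}qe^{j\tau}d\tau$ exists uniformly in $t$, and $x_1^*=q-\operatorname{Re}(de^{-jt})$ solves (18). Two solutions of the differential equation differ by a sinusoid of frequency $1$, so $x_1^*$ is unique.

*Part 2. The error system.* Define $a^*$ and $m_k^*$ from $x^*$ in the same way as $a$ and $m_k$. Put $D=a-a^*$, $D_k=D(t_k)$ and $q_k=(z_k-v^*)/\kappa_k$. The sequences $D_k$, $q_k$ and $m_k^*$ are bounded.

Since $y-x_3^*\to0$, equation (7) gives $\dot D\to0$. By the integral formula in (11), $m_k=m_k^*+D_k+o(1)$. For large $k$ the projection is inactive, so
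$$
v_k-v^*=\kappa_k(q_k-m_k),\qquad q_{k+1}=\vartheta_k^{-1}(q_k-\kappa_km_k).
$$
Also $D_{k+1}=D_k+\varepsilon(v_k-v^*)+O(k^{-2})$ by (9). Hence $Y_k=(D_k,q_k)^T$ satisfies
$$
Y_{k+1}=(I+\kappa_kM)Y_k-\kappa_km_k^*\,g+o(\kappa_k),\qquad M=\begin{bmatrix}-\varepsilon&\varepsilon\\-1&0\end{bmatrix},\quad g=\begin{bmatrix}\varepsilon\\1\end{bmatrix}. \tag{27}
$$
The characteristic polynomial of $M$ is $s^2+\varepsilon s+\varepsilon$, so $M$ is Hurwitz. In a suitable quadratic norm, $\|I+\kappa_kM\|\le1-c_3\kappa_k$ for large $k$, with $c_3>0$.

*Part 3. Averaging.* Fix an integer $L\ge1$ and put
$$
\mu_k=\frac1L\sum_{i=0}^{L-1}m^*_{k+i},\qquad s_k=\frac1L\sum_{i=0}^{L-1}(L-1-i)\,m^*_{k+i}.
$$
Then $s_k$ is bounded and $m_k^*=\mu_k+s_k-s_{k+1}$. By (3) and (27), $Z_k=Y_k-\kappa_ks_kg$ satisfies
$$
Z_{k+1}=(I+\kappa_kM)Z_k-\kappa_k\mu_kg+o(\kappa_k).
$$
Since $\sum\kappa_k=\infty$ and $Z_k-Y_k\to0$,
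$$
\limsup_k\|Y_k\|\le c_3^{-1}\|g\|\limsup_k|\mu_k| .
$$
Because $\mathcal A(x_1^*)=0$, the right side tends to zero as $L\to\infty$. Thus $D_k\to0$, and $\dot D\to0$ gives $D(t)\to0$. Hence $x_1-x_1^*\to0$ and $x_2-x_2^*\to0$. $\square$

### E. Proof of Theorem 5

Since $|v_k|\le R$, Theorem 2 and Proposition 1 give the bound on $\mathcal E$ and the boundedness of $x_3$, $x_4$, $\zeta$ and $u$. It remains to bound $a_k$.

Choose $\rho>0$ with $\mathcal A(F)<\varepsilon R-2\rho$. By (2) and (9), there is an integer $L$ such that, for all large $k$,
$$
\Big|a_{k+L}-a_k-\varepsilon\sum_{i=k}^{k+L-1}v_i\Big|\le L(\varepsilon R-2\rho).
$$
For $k\le i<k+L$ we have $z_i-\kappa_0m_i=-\kappa_0a_k+O(1)$, uniformly in $k$. This follows from (11), $|z_i|\le R$ and the boundedness of $\dot a$. Hence there is $K\ge L\varepsilon R$ such that $|a_k|\ge K$ implies $\big|v_i+Ra_k/|a_k|\big|\le\rho$ for these $i$. In that case, for large $k$,
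$$
|a_{k+L}|\le|a_k|-L\varepsilon R+L\varepsilon\rho+L(\varepsilon R-2\rho)\le|a_k|-L\rho .
$$
If $|a_k|<K$, then $|a_{k+L}|\le K+2\pi L\sup|\dot a|$. So $a_k$ is bounded, and hence so are $m_k$, $x_1$ and $x_2$. $\square$

### F. Proof of Theorem 6

Assume $\alpha_0\le1$ without loss of generality. For $n\ge1$, put
$$
\alpha_n=\alpha_0/n,\qquad \omega_n=1+\frac{\alpha_n}{n+3},\qquad L_n=\frac{\pi}{\omega_n-1}.
$$
For every $s$,
$$
\left|\int_s^{s+L_n}\alpha_n\cos(\omega_n\tau)\,e^{j\tau}d\tau\right|\ge\frac{\alpha_n}{\omega_n-1}-\frac{\alpha_n}{\omega_n+1}\ge n+\frac52 . \tag{28}
$$
Set $T_0=0$, and suppose that $F$ has been defined on $[0,T_{n-1})$. Continue it provisionally by $\alpha_n\cos\omega_nt$ for all $t\ge T_{n-1}$. For this disturbance $y\to r$, so there is $s_n\ge T_{n-1}$ with
$$
\int_{s_n}^{s_n+L_n}|\sin y-\sin r|\,d\tau\le\tfrac12 .
$$
The integral of $\varepsilon\sin r\,e^{j\tau}$ over any interval has modulus at most $2$. Therefore (7) and (28) give
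$$
\pi\,|a(s_n+L_n)-a(s_n)|\ge n . \tag{29}
$$
Keep this definition of $F$ up to $T_n=s_n+L_n$, and pass to the next step.

Since $T_n\to\infty$, the construction defines a piecewise continuous $F$ with $|F|\le\alpha_0$ and $F\to0$. By causality, its response agrees on $[0,T_n]$ with the response used in step $n$. So (29) holds for every $n$, and $x$ is unbounded. $\square$
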